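# THE NUMBER OF VERTICES OF SPARSE DUAL POLYHEDRA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a system of linear inequalities in $m$ variables, with arbitrary real coefficients and at most $q$ variables in each inequality. If no two variables occur together in more than $\mu$ inequalities, the polyhedron is shown to have at most $C_q^m\mu^{\lfloor m/2\rfloor}$ vertices, where $C_q$ depends only on $q$. The power of $\mu$ is best possible, and $C_q$ must grow with $q$. Thus the singly exponential vertex count of dual transhipment polyhedra depends on neither network structure, unimodularity, nor the Leontief property. More generally, for fixed $q$ and every zero pattern that includes two bounds on each variable, the logarithm of the largest possible number of vertices is determined to within a constant factor by a maximum weight matching problem.

**Key words.** linear programming, sparse polyhedra, upper bound theorem, Leontief substitution systems, stable matchings

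**AMS(MOS) subject classifications.** 52B05, 90C05, 05D40

## 1. Introduction.

Let $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$ and $c\in\mathbb R^n$, and consider the linear programs

$$\text{P: Min } c^Tx\quad\text{subject to: } Ax=b,\ x\ge0,$$

$$\text{D: Max } b^Ty\quad\text{subject to: } \sum_{i=1}^m a_{ie}y_i\le c_e,\quad e=1,\dots,n.$$

Inequality $e$ *contains* variable $i$ if $a_{ie}\ne0$. We call D *$q$-sparse* if no inequality contains more than $q$ variables. The *overlap* $\mu_{ij}$ of two distinct variables is the number of inequalities containing both.

For a transhipment problem on nodes $0,\dots,m$ without parallel edges, D is 2-sparse and its overlaps are at most 2. Adler and Cosares [AdCo90], building on [BaRu84], showed that D then has at most $\binom{2m}{m}$ vertices. A nondegenerate primal over the complete network has $(m+1)^{m-1}$. They attributed some of their results to the pre-Leontief form of $A$, and expected similar behavior when the edges have gains. This raises the question of which property of a constraint matrix keeps the number of vertices singly exponential.

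The known bounds do not settle the question. When $n$ is of order $m^2$, the Upper Bound Theorem [McM70] allows $m^{m/2+o(m)}$ vertices. Sparsity alone is of little help, since 2-sparse systems can come close to the general bound [FuSz17]. Volume arguments give bounds in terms of subdeterminants [Blu25], and a singly exponential bound for sparse integer matrices with bounded entries [GSMZ24]. These bounds deteriorate without limit as the coefficients vary.

There is a reason to expect difficulty with arbitrary coefficients. As we note in § 5, a singly exponential bound for 2-sparse systems with overlaps at most 1 already implies one for the number of stable marriages. That was a long-standing problem, solved by Karlin, Oveis Gharan and Weber [KOW18], with better constants in [PaPa21] and [KWY26]. Their arguments use the lattice of stable marriages and its rotations. Systems with three variables per inequality have no such structure in general.

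We show that the zero pattern of $A$ is all that matters. After some preliminaries in § 2, we prove the main counting theorem in § 3. In § 4, we deduce that a $q$-sparse system with overlaps at most $\mu$ has at most

$$q^{300q^2m}\,\mu^{\lfloor m/2\rfloor}$$

vertices. We also treat arbitrary overlaps. Let

$$\Lambda=\max_M\prod_{\{i,j\}\in M}\mu_{ij},$$

where $M$ ranges over all sets of disjoint pairs of variables, including the empty set. Fix $q$ and a $q$-sparse zero pattern that includes two bounds on each variable. We prove that the largest number of vertices, over all systems with this pattern, is

$$2^{\Theta(m+\log\Lambda)},$$

with constants depending only on $q$. So a family of such patterns allows more than singly exponentially many vertices exactly when it has room for a product of polygons with that many. In § 5, we apply the results to the simplex method for sparse Leontief systems, to projections of primal polytopes, and to stable matchings in hypergraphs.

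Several ideas are borrowed. The plan of confining all bases to a few small sets of inequalities is that of the container method [BMS15], [SaTh15]. Our use of random samples follows [ClSh89] and [KaTr00]. Lemma 4 uses a version of the principle that conditioning on a little information removes most correlations (see [RaTa12]). The hypothesis of small supports and small overlaps appears in [BDWY11], where it is used to bound rank.

## 2. Preliminaries.

Throughout, $q\ge2$ and $\mu\ge1$ are integers, and logarithms are natural. The *slack* of inequality $e$ is $s_e(y)=c_e-\sum_i a_{ie}y_i$. A *tight set* is a set of the form $\{e\mid s_e(y)=0\}$, where $y$ is feasible for D. The system is *nondegenerate* if no tight set has more than $m$ members. The feasible bases of a nondegenerate system are the tight sets of its vertices.

The usual perturbation of the right-hand side gives the following (see [Schr86]).

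PROPOSITION 1. *Suppose that* D *has a vertex. For sufficiently small $\varepsilon>0$, the system with right-hand sides $c_e+\varepsilon^e$ is nondegenerate and has at least as many vertices as* D. *Each of its feasible bases is feasible for* D.

We need two counting estimates. Suppose that $t\ge3$, $a\ge0$, $N\le mt^a$ and $r\ge m/t$. With $z=t^{-a-1}$ we have

$$\sum_{k\le r}\binom Nk\le z^{-r}(1+z)^N\le t^{(a+2)r}.\tag{1}$$

Next, $N$ affine functions on $\mathbb R^d$ have at most $\sum_{k\le d}2^k\binom Nk\le\sum_{k\le d}\binom{2N}{k}$ sign patterns in $\{-,0,+\}^N$. This is the standard bound on the number of faces of a hyperplane arrangement. So, under the same assumptions,

$$N\text{ affine functions of at most }r\text{ variables have at most }t^{(a+3)r}\text{ sign patterns.}\tag{2}$$

We write $H$ for entropy and $I$ for mutual information.

PROPOSITION 2. *Let $X_1,\dots,X_k$, where $k\le q$, be random variables with finitely many values. Suppose that each has mutual information at most $\kappa$ with the tuple of the others. Then the probabilities of any event under their joint distribution and under the product of their marginals differ by at most $\sqrt{q\kappa/2}$.*

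Indeed, the relative entropy of the joint distribution with respect to the product is $\sum_j I(X_j;X_1,\dots,X_{j-1})\le q\kappa$, and Pinsker's inequality applies (see [CoTh06]).

## 3. The number of tight sets of D.

Call weights $w_1,\dots,w_m\ge1$ *admissible* if

(W1) each inequality contains at most $q$ variables of weight less than $n$, and

(W2) $\mu_{ij}\le\max(w_i,w_j)$ for all $i\ne j$.

In the main case, D is $q$-sparse and all the weights equal a bound $\mu$ on the overlaps. The definition also allows a variable to occur without restriction, at the price of giving it weight $n$.

Fix admissible weights. Let $\mathcal B$ be the family of tight sets with at most $m$ members. For each $B\in\mathcal B$, fix a feasible point $y^B$ whose tight set is $B$. Put $K=12q^2$, and define

$$f(t)=\max_{|E|\le mt^K}\ |\{B\in\mathcal B\mid B\subseteq E\}|,$$

where $E$ ranges over sets of inequalities. We will bound $f(t)$ in terms of $f(\sqrt t)$.

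The argument has two stages. First, the values of a few variables yield bounds on the others, and few inequalities are closer to being tight than these bounds are. Second, among tight sets that look alike on those few variables, a typical member of one set is close to being tight for many of the other sets. Together, these facts confine most members to a short list.

Until the end of Lemma 4, fix an integer $t$ with $q^{12}\le t<n$, and a set $E$ with $|E|\le mt^K$. We consider only inequalities in $E$, and only sets $B\in\mathcal B$ contained in $E$. The lower bound on $t$ implies that $4(K+2)\log t\le t$. Put

$$h(t)=|\{i\mid w_i>t\}|,\qquad r=r(t)=h(t)+(2q+3)m/t.$$

Let $R$ be a set of variables. A *literal* is a pair $\ell=(i,\sigma)$ with $i\notin R$ and $\sigma=\pm1$, and we write $y_\ell=\sigma y_i$. Let $L(e)$ be the set of literals $(i,\sigma)$ with $\sigma a_{ie}>0$, and for these put $\alpha_{e\ell}=|a_{ie}|$. Then

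$$s_e(y)=g_e(y_R)-\sum_{\ell\in L(e)}\alpha_{e\ell}y_\ell,\tag{3}$$

where $g_e$ is an affine function of the variables in $R$.

Call $e$ a *bound for $\ell$* if $L(e)=\{\ell\}$. For feasible $y$, define

$$\delta_\ell(y)=\min\{s_e(y)/\alpha_{e\ell}\mid e\text{ is a bound for }\ell\}\ge 0,$$

with $\delta_\ell(y)=\infty$ if $\ell$ has no bound. We say that $e$ is *critical at $y$* if $s_e(y)=0$, or if $s_e(y)<\alpha_{e\ell}\delta_\ell(y)$ for some $\ell\in L(e)$. All of these notions depend on $R$.

LEMMA 1. *For each $B$ there is a set $R$ of at most $r$ variables such that*

(a) *each variable outside $R$ has weight at most $t$, and lies in at most $t$ members of $B$ and at most $t^{K+1}$ members of $E$;*

(b) *at most $7qmt^q$ inequalities are critical at $y^B$.*

*Proof.* Let $R_0$ consist of the variables that fail one of the conditions in (a). Since $t<n$, each inequality contains at most $q$ variables of weight at most $t$. Hence $|R_0|\le h(t)+2qm/t$. Form $R$ by adding each remaining variable to $R_0$ independently with probability $1/t$.

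Fix $i\notin R_0$ and a sign $\sigma$. List the inequalities with $\sigma a_{ie}>0$ in nondecreasing order of $s_e(y^B)/|a_{ie}|$. Let $S_e$ be the set of variables of $e$ outside $R_0\cup\{i\}$, so that $|S_e|\le q-1$. Go down the list, and *select* $e$ whenever $S_e$ is disjoint from the sets of all inequalities selected before it.

An unselected inequality shares a pair $\{i,j\}$, with $j\notin R_0$, with an earlier selected one. By (W2), such a pair lies in at most $t$ inequalities. So an initial part of the list that has $k$ selected members has at most $qtk$ members in all.

For selected $e$, the events $S_e\subseteq R$ are independent, and each has probability at least $t^{-(q-1)}$. Consider the part of the list that precedes the first selected $e$ with $S_e\subseteq R$, or the whole list if there is no such $e$. Its expected number of selected members is at most $t^{q-1}$. Its expected length is therefore at most $qt^q$. If $i\notin R$, that first inequality, when it exists, is a bound for $\ell=(i,\sigma)$. Hence this part of the list includes every inequality that is critical on account of $\ell$.

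Summing over $i$ and $\sigma$, the expected number of critical inequalities outside $B$ is at most $2qmt^q$. By Markov's inequality, there is an outcome in which this number is at most $6qmt^q$ and $|R\setminus R_0|\le3m/t$. Since $|B|\le m$, the lemma follows. □

Fix such a set $R$ for each $B$. For a literal $\ell$ that has a bound, let $\beta(\ell)$ be the bound of least index attaining $\delta_\ell(y^B)$. Call $e$ *finite* if every literal in $L(e)$ has a bound. For finite $e$, put

$$v_e(y)=\sum_{\ell\in L(e)}\alpha_{e\ell}\delta_\ell(y)-s_e(y).\tag{4}$$

The *marks* of $\ell$ are the pairs $(e,k)$ with $e$ finite, $\ell\in L(e)$ and $k\in\{0,1,\dots,q^2\}$. The *value* of this mark at $y$ is

$$\frac{k\,v_e(y)}{q^2\alpha_{e\ell}}.$$

Each literal has at most $(q^2+1)t^{K+1}\le t^{K+2}/2$ marks.

The *type* of $B$ consists of the following data:

- the set $R$ and the map $\beta$;
- the sign of $v_e(y^B)$ for each finite $e$;
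- for each literal, the order of its marks by their values at $y^B$, including ties.

LEMMA 2. *There are at most $t^{(4K+14)r}$ types.*

*Proof.* By (1), there are at most $t^{2r}$ choices of $R$. Fix one of them.

If $e$ is a bound for $\ell$, then (3) gives $s_e(y)/\alpha_{e\ell}=g_e(y_R)/\alpha_{e\ell}-y_\ell$. The term $y_\ell$ cancels when two bounds for $\ell$ are compared. So $\beta$ is determined by the signs of at most $mt^{2K+2}$ affine functions of $y_R$. By (2), it has at most $t^{(2K+5)r}$ possibilities.

Now fix $\beta$ as well. At the points $y^B$ with these data, $y_\ell+\delta_\ell(y)=g_{\beta(\ell)}(y_R)/\alpha_{\beta(\ell)\ell}$. Therefore

$$v_e(y)=\sum_{\ell\in L(e)}\alpha_{e\ell}\frac{g_{\beta(\ell)}(y_R)}{\alpha_{\beta(\ell)\ell}}-g_e(y_R),$$

which is a fixed affine function of $y_R$. The rest of the type is thus determined by the signs of at most $mt^{2K+4}$ affine functions of $y_R$. By (2), it has at most $t^{(2K+7)r}$ possibilities. □

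Let $X_\ell(B)$ be the number of marks of $\ell$ whose value at $y^B$ is strictly less than $\delta_\ell(y^B)$. This quantity takes at most $t^{K+2}$ values. The next lemma lets us work with these integers and forget the coefficients.

LEMMA 3. *Let $B$ and $B'$ have the same type, and let $e\in B$. If $X_\ell(B')\le X_\ell(B)$ for every $\ell\in L(e)$, then $e$ is critical at $y^{B'}$.*

*Proof.* An inequality that is not finite is critical at every feasible point, so assume that $e$ is finite. Write $v$ and $\delta_\ell$ for the values of $v_e$ and $\delta_\ell$ at $y^B$. Write $v'$, $\delta'_\ell$ and $s'$ for the values of $v_e$, $\delta_\ell$ and $s_e$ at $y^{B'}$.

Since $e\in B$, (4) gives $v=\sum_\ell\alpha_{e\ell}\delta_\ell\ge0$. Since the types agree, $v'\ge0$. There are integers $0\le k_\ell\le q^2$ such that

$$\alpha_{e\ell}\delta_\ell\le k_\ell v/q^2,\qquad \sum_{\ell\in L(e)}k_\ell\le q^2+q.$$

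Namely, round $q^2\alpha_{e\ell}\delta_\ell/v$ upward if $v>0$, and take $k_\ell=0$ if $v=0$.

The marks counted by $X_\ell(B)$ and those counted by $X_\ell(B')$ are initial segments of the same order, and neither segment separates tied marks. Hence the second set is contained in the first. The mark $(e,k_\ell)$ is not in the first set, so it is not in the second. That is, $\alpha_{e\ell}\delta'_\ell\le k_\ell v'/q^2$. Summing, and using (4), we obtain

$$s'\le v'/q.$$

Suppose that $e$ is not critical at $y^{B'}$. Then $s'>0$, and $\alpha_{e\ell}\delta'_\ell\le s'$ for each $\ell\in L(e)$. By (4), $v'\le(q-1)s'$. This contradicts the last display. □

LEMMA 4. *Let $\mathcal F$ be the family of all sets $B$ of one type. There is a set $E^*\subseteq E$, with $|E^*|+m\le mt^{K/2}$, such that at least*

$$(1-1/t)\,t^{-2(K+2)m/t}\,|\mathcal F|$$

*members $B$ of $\mathcal F$ satisfy $|B\setminus E^*|\le3m/t$.*

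*Proof.* We first pass to a subfamily in which the $X_\ell$ are nearly independent on most inequalities. Put $\eta=(K+2)\log t$. For nonempty $\mathcal G\subseteq\mathcal F$, let

$$\Psi(\mathcal G)=\log|\mathcal G|-\frac1t\sum_\ell H_{\mathcal G}(X_\ell),$$

where the entropies refer to a uniformly random member of $\mathcal G$. Choose $\mathcal G$ to maximize $\Psi$. There are at most $2m$ literals, and each entropy lies between $0$ and $\eta$. Comparison with $\mathcal F$ therefore gives

$$|\mathcal G|\ge t^{-2(K+2)m/t}|\mathcal F|.\tag{5}$$

From now on, we use the uniform distribution on $\mathcal G$. Let $Z$ be any function on $\mathcal G$. The average of $\Psi$ over the level sets of $Z$, weighted by their sizes, is

$$\log|\mathcal G|-H(Z)-\frac1t\sum_\ell H(X_\ell\mid Z).$$

This cannot exceed $\Psi(\mathcal G)$, so

$$\sum_\ell I(X_\ell;Z)\le t\,H(Z).\tag{6}$$

Put $\kappa=t^{-6q-1}$ and $p=t^{-6q-5}$. For a set $U$ of literals, write $X_U=(X_\ell)_{\ell\in U}$. Say that $e$ *informs* $\ell\in L(e)$ if $I(X_\ell;X_{L(e)\setminus\{\ell\}})>\kappa$. Call $\ell$ *heavy* if it is informed by more than $qtp^{-(q-1)}$ inequalities.

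We claim that there are at most $m/t^2$ heavy literals. Let $\ell$ be heavy. Selecting as in Lemma 1, we find at least $p^{-(q-1)}$ inequalities that inform $\ell$ and whose sets $L(e)\setminus\{\ell\}$ are pairwise disjoint. Let $U$ include each literal independently with probability $p$. With probability at least $1/2$, it includes one of these disjoint sets, and then $I(X_\ell;X_U)>\kappa$. On the other hand, the expectation of $H(X_U)$ over $U$ is at most $2mp\eta$. Apply (6) to $Z=X_U$ and average over $U$. The number of heavy literals is at most

$$4mp\eta t/\kappa=4m\eta/t^3\le m/t^2,$$

as claimed.

Call $e$ *popular* if it is critical at $y^{B'}$ for at least a fraction $t^{-3q}/2$ of the sets $B'\in\mathcal G$. By Lemma 1(b), at most $14qmt^{4q}$ inequalities are popular. Let $E^*$ consist of the popular inequalities, together with those that inform some literal that is not heavy. Then

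$$|E^*|+m\le14qmt^{4q}+2qmt^{6q^2-q-4}+m\le mt^{6q^2}=mt^{K/2}.$$

Call $\ell$ *low for $B$* if

$$\Pr_{B'\in\mathcal G}[X_\ell(B')\le X_\ell(B)]<t^{-3}.$$

A given literal is low for less than a fraction $t^{-3}$ of the sets $B\in\mathcal G$. By Markov's inequality, at least $(1-1/t)|\mathcal G|$ of these sets have at most $2m/t^2$ low literals. Let $B$ be such a set. By Lemma 1(a), at most $3m/t$ of its members have a literal that is heavy or low.

Let $e$ be any other member of $B$. If $e$ informs one of its literals, then $e\in E^*$. Otherwise, Proposition 2 gives

$$\Pr_{B'\in\mathcal G}\big[X_\ell(B')\le X_\ell(B)\text{ for all }\ell\in L(e)\big]\ \ge\ t^{-3q}-\sqrt{q\kappa/2}\ \ge\ t^{-3q}/2.$$

By Lemma 3, $e$ is popular, and again $e\in E^*$. Thus $|B\setminus E^*|\le3m/t$, and (5) completes the proof. □

THEOREM 1. *If the weights $w_1,\dots,w_m$ are admissible, then the number of tight sets of* D *with at most $m$ members is no more than*

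$$(q^m\,w_1\cdots w_m)^{144q^2}.$$

*Proof.* Take $t$ and $E$ as above. For the sets $B$ counted in Lemma 4, (1) allows at most $t^{3(K+2)m/t}$ choices of $B\setminus E^*$. Once this difference is chosen, $B$ lies in a known set of at most $m(\sqrt t)^K$ inequalities. There are then at most $f(\sqrt t)$ possibilities for $B$. Hence each type has at most

$$(1-1/t)^{-1}t^{5(K+2)m/t}f(\sqrt t)$$

members. Since $r\ge7m/t$ and $K\ge48$, Lemma 2 yields

$$f(t)\le(1-1/t)^{-1}\,t^{6Kr(t)}f(\sqrt t).\tag{7}$$

This also holds when $t\ge n$, because then $f(t)=f(\sqrt t)=|\mathcal B|$.

Let $t_0=q^{12}$ and $t_{k+1}=t_k^2$. For large $k$ we have $f(t_k)=|\mathcal B|$. At the other end, counting all subsets of size at most $m$ gives $f(\sqrt{t_0})\le(3q^{6K})^m$. Since $\log t_k$ doubles at each step,

$$\sum_k h(t_k)\log t_k=\sum_i\ \sum_{k:\,t_k<w_i}\log t_k\le2\sum_i\log w_i.$$

Also,

$$\sum_k\frac{(2q+3)\log t_k}{t_k}\le\frac{24(2q+3)\log q}{q^{12}}\le\log q,\qquad\prod_k(1-1/t_k)^{-1}\le2.$$

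Multiplying the inequalities (7) for $t=t_0,t_1,\dots$, we obtain

$$|\mathcal B|\le2\,(3q^{6K})^m\,q^{6Km\theta}\,(w_1\cdots w_m)^{12K},$$

where $\theta=24(2q+3)/q^{12}\le1/24$. Since $2\cdot3^m\le q^{Km}$, this is at most $(q^mw_1\cdots w_m)^{12K}$. □

## 4. The number of vertices of D.

By Proposition 1, the bound of Theorem 1 applies to the vertices of D, whether or not they are degenerate. It remains to choose the weights.

THEOREM 2. *Let* D *be $q$-sparse, and let $\Lambda$ be as in* § 1.

(a) D *has at most $(q^m\Lambda^2)^{144q^2}$ vertices.*

(b) *There is a system with the same zero pattern as* D *that, together with the bounds $-1\le y_i\le1$, defines a polytope with at least $\max(2^m,q^{-m/2}\Lambda)$ vertices.*

*Proof.* (a) Repeatedly match two unmatched variables of largest overlap, as long as this overlap is positive. Give both variables this overlap as their weight, and give weight 1 to those left unmatched. If $\mu_{ij}>0$, then the first of $i$ and $j$ to be matched has weight at least $\mu_{ij}$. So the weights are admissible. Their product is at most $\Lambda^2$, and Theorem 1 applies.

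(b) Let $M$ attain $\Lambda$. An inequality contains at most $q/2$ pairs of $M$, so it can send a share $2/q$ to each of them. By the integrality of network flows, we can assign $k_{ij}=\lfloor2\mu_{ij}/q\rfloor$ inequalities containing $i$ and $j$ to each pair $\{i,j\}\in M$, using no inequality twice.

Make the inequalities assigned to $\{i,j\}$ distinct tangents to the unit disk in the $(y_i,y_j)$-plane, none parallel to an axis. Together with the bounds, they define a polygon with $k_{ij}+4$ vertices. Make the unassigned inequalities strictly redundant by giving them large right-hand sides. The result is a product of polygons and intervals with

$$2^{m-2|M|}\prod_{\{i,j\}\in M}(k_{ij}+4)\ \ge\ \max(2^m,q^{-m/2}\Lambda)$$

nondegenerate vertices. These vertices persist when the remaining entries required by the zero pattern are given sufficiently small nonzero values. □

Bounds on single variables do not affect $\Lambda$. Theorem 2 therefore gives the estimate $2^{\Theta(m+\log\Lambda)}$ stated in § 1. Under a uniform bound on the overlaps, we can find the exact power of that bound.

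THEOREM 3. *If* D *is $q$-sparse and its overlaps are at most $\mu$, then it has at most*

$$q^{300q^2m}\mu^{\lfloor m/2\rfloor}$$

*vertices. Some such systems have at least $\mu^{\lfloor m/2\rfloor}$ vertices.*

*Proof.* The lower bound comes from a product of $\lfloor m/2\rfloor$ polygons with $\mu+4$ sides, as above, and an interval if $m$ is odd.

For the upper bound, we may assume that D is nondegenerate. We begin as in [Seid95]. Take a linear function that is constant on no edge, bounded or unbounded. At each vertex, it increases along at least half of the $m$ edges or decreases along at least half of them. Those edges span a face on which the vertex is the unique minimizer or the unique maximizer. So the number of vertices is at most twice the number of tight sets $B$ with $|B|\le\lfloor m/2\rfloor$.

For such a set, let $d_i$ be the number of its members containing variable $i$. Since $\sum d_i\le qm/2$, there are at most $(3q)^m$ possible vectors $d$. Fix one of them.

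Sample each inequality independently with probability $p=1/(q^2\mu)$. Then discard every sampled inequality that contains a pair $\{i,j\}$ lying in more than $\min(d_i,d_j)$ sampled inequalities. The weights $w_i=1+d_i$ are admissible for the surviving system, and their product is at most $(1+q/2)^m\le q^m$. By Theorem 1, that system has at most $q^{288q^2m}$ tight sets of size at most $m$.

Let $B$ have degree vector $d$. Suppose that all its members are sampled, and that no other sampled inequality shares two variables with one of them. Then $B$ survives and is a tight set of the surviving system. At most $\binom q2\mu|B|\le|B|/(2p)$ inequalities have to be avoided. So this event has probability at least

$$p^{|B|}(1-p)^{|B|/(2p)}\ge(p/2)^{\lfloor m/2\rfloor}.$$

Taking expectations and summing over $d$, we find that the number of vertices is at most

$$2(3q)^m(2q^2\mu)^{\lfloor m/2\rfloor}q^{288q^2m}\le q^{300q^2m}\mu^{\lfloor m/2\rfloor}.\qquad\square$$

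Small overlaps do not suffice without sparsity.

THEOREM 4. *For each $q$ and all sufficiently large $m$, there is a $q$-sparse system with overlaps at most 1 that has at least $(\sqrt q/3)^m$ vertices.*

*Proof.* A *signed $k$-set* consists of $k$ distinct variables with a sign on each. Let $k=\lceil m/\sqrt q\rceil$. We first choose signed $q$-sets, no two sharing two variables, so that every signed $k$-set includes one of them.

Put $\rho=(2\sqrt q)^{-q}/4$. For large $m$, a uniformly random signed $q$-set lies in a given signed $k$-set with probability at least $2\rho$. As long as at most $2m/\rho$ sets have been chosen, it shares two variables with one of them with probability $O_q(1/m)\le\rho$. So at each step, some permitted choice serves a fraction $\rho$ of the signed $k$-sets not yet served. There are at most $3^m$ of these, and none remains after $\lfloor 2m/\rho\rfloor$ steps.

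As the columns of $A$, take the chosen sets, written as vectors in $\{0,\pm1\}^m$, and the unit vectors multiplied by $\pm\sqrt q$. Every column has length $\sqrt q$. Take $c=(1,\dots,1)$.

A feasible $y$ has $|y_i|\le1/\sqrt q$ for all $i$. It has fewer than $k$ coordinates with $|y_i|>1/q$, since otherwise some chosen inequality would be violated. Hence $\|y\|_1\le2m/q$. By polarity, the convex hull $Q$ of the columns includes the cube $[-q/(2m),q/(2m)]^m$.

Now perturb $c$ as in Proposition 1. Given $b\in Q$, take an optimal basis for the perturbed problem. It is also optimal for the original problem, whose value is at most 1. So $b$ is a nonnegative combination of the basic columns, with coefficients summing to at most 1. Thus the simplices spanned by the origin and the feasible bases cover $Q$. By Hadamard's inequality, each has volume at most $q^{m/2}/m!$. The perturbed system therefore has at least

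$$m!\,(q/m)^m q^{-m/2}\ge(\sqrt q/3)^m$$

vertices. □

## 5. The simplex method and special cases of D.

One measure proposed in [AdCo90] for comparing formulations is the length of the longest monotonic sequence of pivots. Theorem 3 bounds it for sparse duals.

COROLLARY 1. *Let* D *be nondegenerate and $q$-sparse, with overlaps at most $\mu$. From any feasible basis, and under any rule that chooses improving pivots, the simplex method terminates within $q^{300q^2m}\mu^{\lfloor m/2\rfloor}$ pivots.*

For the generalized transhipment problem, the dual inequalities are $\gamma_{ij}y_j-y_i\le c_{ij}$, with $y_0=0$ and gains $\gamma_{ij}>0$. Without parallel edges we have $q=\mu=2$, so the bound is $2^{O(m)}$ for all gains. If the network is complete and $b>0$, each of the $(m+1)^{m-1}$ branchings out of node 0 gives a different primal vertex.

The same contrast occurs in Leontief substitution systems that are not networks. Take three groups of $p$ goods, with prices $y_i$, $y'_i$ and $y''_i$ indexed modulo $p$, and consider

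$$y_i\le c_{ij}+\lambda_{ij}y'_j+\nu_{ij}y''_{i+j},\qquad y'_j\le c'_j,\qquad y''_j\le c''_j,$$

with arbitrary $\lambda_{ij},\nu_{ij}>0$. For $b>0$, every choice of one activity for each good gives a different primal vertex, so there are $p^p$ of them. The dual has $q=3$ and $\mu=1$, and so has only $2^{O(p)}$ vertices.

Variables of weight $n$ let us treat problems with several cost parameters.

COROLLARY 2. *Let $A$ have rank $m$, and suppose that* D *is $q$-sparse with overlaps at most $\mu$. Let $Q=\{x\ge0\mid Ax=b\}$ be nonempty and bounded. For every $G\in\mathbb R^{k\times n}$, the polytope $GQ$ has at most*

$$2^{m+k}(q^{m+k}\mu^mn^k)^{144q^2}$$

*vertices.*

*Proof.* Consider the system $A^Ty-G^Tz\le c$ in the $m+k$ variables $(y,z)$. Choose $c$ generically, so that no tight set has more than $m+k$ members. The weights $\mu$ for the $y_i$ and $n$ for the $z_j$ are admissible.

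Let $u$ be a vertex of $GQ$, and choose $z$ so that $u$ is the unique minimizer of $z$ on $GQ$. After $z$ is multiplied by a large number, every vertex of $Q$ minimizing $(G^Tz+c)^Tx$ is mapped to $u$. An optimal basis for this problem determines $u$. If $y$ is its dual solution, the basis is a subset of the tight set at $(y,z)$. Each tight set has at most $2^{m+k}$ subsets, and Theorem 1 applies. □

Hrubeš and Yehudayoff [HrYe21] showed that planar projections of the $p\times p$ assignment polytope have $2^{O(p)}$ vertices. Corollary 2 gives this bound for projections of any dimension $k=O(p/\log p)$.

Finally, consider $m$ players and a family of nonempty coalitions. Each player strictly ranks the coalitions to which that player belongs. A set $M$ of disjoint coalitions is *stable* if every coalition outside $M$ has a member who belongs to a coalition in $M$ and prefers it. Stable marriage is a case in which all coalitions are pairs.

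COROLLARY 3. *If each coalition has at most $q$ members, and any two players lie together in at most $\mu$ coalitions, then there are at most $(q\mu)^{144q^2m}$ stable sets.*

*Proof.* Let $\rho_i(e)$ be the integer rank that player $i$ gives to coalition $e$, larger ranks being better. Consider the inequalities

$$\sum_{i\in e}(q+1)^{-\rho_i(e)}y_i\ge|e|.$$

Given a stable set $M$, put $y_i=(q+1)^{\rho_i(e)}$ if $i\in e\in M$, and put $y_i=0$ if $M$ does not cover $i$. Equality holds for each coalition in $M$. For any other coalition, some term on the left is at least $q+1$. So $M$ is a tight set with at most $m$ members, and Theorem 1 applies with all weights equal to $\mu$. □

## 6. Remarks.

The constants in our bounds are very large. For ordinary networks and for stable marriages, the bounds of [AdCo90] and [KWY26] are far better. What the present argument adds is that singly exponential growth holds for every fixed $q$ and $\mu$ and for all real coefficients. For overlaps at most 1, Theorems 1 and 4 place the best base of the exponential between $\sqrt q/3$ and $q^{144q^2}$. We do not know whether it is polynomial in $q$.

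Theorem 2 leaves a gap in the power of $\Lambda$. It would be interesting to know whether every $q$-sparse system has at most $C_q^m\Lambda$ vertices. If so, products of polygons would be extremal for every sparse zero pattern, up to a factor $C_q^m$. Theorem 3 shows that they are extremal in this sense when only the largest overlap is prescribed.

Corollary 1 concerns the longest monotonic sequence of pivots. Our argument gives no better bound for the shortest one.

## REFERENCES

[AdCo90] I. ADLER AND S. COSARES, *Advantageous properties of dual transhipment polyhedra*, SIAM J. Discrete Math., 3 (1990), pp. 157–167.

[BaRu84] M. L. BALINSKI AND A. RUSSAKOFF, *Faces of dual transportation polyhedra*, Math. Programming Stud., 22 (1984), pp. 1–8.

[BMS15] J. BALOGH, R. MORRIS, AND W. SAMOTIJ, *Independent sets in hypergraphs*, J. Amer. Math. Soc., 28 (2015), pp. 669–709.

[BDWY11] B. BARAK, Z. DVIR, A. WIGDERSON, AND A. YEHUDAYOFF, *Rank bounds for design matrices with applications to combinatorial geometry and locally correctable codes*, in Proc. 43rd ACM Symposium on Theory of Computing, 2011.

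[Blu25] M. BLUDOV, D. GRIBANOV, M. KLIMENKO, A. KUPAVSKII, Z. LÁNGI, A. ROGOZIN, AND V. VORONOV, *On the vertices of Δ-modular polyhedra*, arXiv:2506.12774, 2025.

[ClSh89] K. L. CLARKSON AND P. W. SHOR, *Applications of random sampling in computational geometry, II*, Discrete Comput. Geom., 4 (1989), pp. 387–421.

[CoTh06] T. M. COVER AND J. A. THOMAS, *Elements of Information Theory*, 2nd ed., Wiley, 2006.

[FuSz17] K. FUKUDA AND M. SZEDLÁK, *On the complexity of polytopes in LI(2)*, arXiv:1706.10114, 2017.

[GSMZ24] D. GRIBANOV, I. SHUMILOV, D. MALYSHEV, AND N. ZOLOTYKH, *Faster algorithms for sparse ILP and hypergraph multi-packing/multi-cover problems*, J. Global Optim., 89 (2024).

[HrYe21] P. HRUBEŠ AND A. YEHUDAYOFF, *Shadows of Newton polytopes*, in Proc. 36th Computational Complexity Conference, 2021.

[KOW18] A. R. KARLIN, S. OVEIS GHARAN, AND R. WEBER, *A simply exponential upper bound on the maximum number of stable matchings*, in Proc. 50th ACM Symposium on Theory of Computing, 2018, pp. 920–925.

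[KaTr00] J. KATZ AND L. TREVISAN, *On the efficiency of local decoding procedures for error-correcting codes*, in Proc. 32nd ACM Symposium on Theory of Computing, 2000.

[KWY26] K. KAWARABAYASHI, H. WADA, AND M. YONEDA, *A sub-$3^n$ upper bound on the number of stable matchings*, arXiv:2611.06604, 2026.

[McM70] P. MCMULLEN, *The maximum numbers of faces of a convex polytope*, Mathematika, 17 (1970), pp. 179–184.

[PaPa21] C. PALMER AND D. PÁLVÖLGYI, *At most $3.55^n$ stable matchings*, arXiv:2011.00915, 2021.

[RaTa12] P. RAGHAVENDRA AND N. TAN, *Approximating CSPs with global cardinality constraints using SDP hierarchies*, in Proc. 23rd ACM-SIAM Symposium on Discrete Algorithms, 2012.

[SaTh15] D. SAXTON AND A. THOMASON, *Hypergraph containers*, Invent. Math., 201 (2015), pp. 925–992.

[Schr86] A. SCHRIJVER, *Theory of Linear and Integer Programming*, Wiley, 1986.

[Seid95] R. SEIDEL, *The upper bound theorem for polytopes: an easy proof of its asymptotic version*, Comput. Geom., 5 (1995), pp. 115–116.
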